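# How strong can a static stimulus make correlations in strongly recurrent neuronal networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

In balanced ring networks with $D$ populations of $N$ binary neurons, $K$ inputs per neuron from each population and uniform drive, the linear theory of Darshan, van Vreeswijk and Hansel limits each Fourier mode of the correlations to $O(K^{D-1}/N)$. We determine how far this limit can be exceeded when the drive is constant in time but not in space. For every odd $M$ we construct a two-population network in which this theory gives $O(K/N)$ under uniform drive, and at least order $K^M/N$ when each population also receives a weak sinusoidal grating. We prove a matching ceiling within the theory. For bounded gains and a fixed stability margin, the largest attainable correlations are $e^{\Theta(K)}/N$ for bounded connection profiles, and $e^{\Theta(K^{1/(2s)})}/N$ for profiles whose Fourier modes decay as $n^{-s}$, $s>1/2$. We then treat the full binary dynamics on a quenched random graph, started from independent states at the stationary rates. For fixed $M\ge3$ and $K=N^\gamma$ with $0<\gamma<1/M$, we prove that the network stays balanced over any fixed time window, and that the correlations measured in that window are $K^MN^{-1+o(1)}$. Two populations thus suffice for correlations that decay as an arbitrarily small power of $N$, even when $K$ is an arbitrarily small power of $N$.

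## I. Introduction

Correlations between cortical neurons change with the stimulus and with the state of the animal [1,2]. These changes occur in a circuit whose wiring is fixed. A theory of correlations should therefore say how much of their strength is determined by the connectivity, and how much can be controlled by the input.

Networks in which each neuron has $K$ synapses of strength $O(1/\sqrt K)$ settle in a balanced state [3]. Without structure in the connectivity, their average correlations are $O(1/N)$ [4]. Darshan, van Vreeswijk and Hansel [5] studied $D$ populations on a ring with distance-dependent connection probabilities. In their theory each Fourier mode is governed by a $D\times D$ matrix. A feedforward chain through $P$ effective populations in this matrix yields correlations of order $K^{P-1}/N$. The exponent is thus at most $D-1$, and one excitatory and one inhibitory population can reach only $K/N$. When the feedforward structure is explicit in the connectivity, the exponent does not depend on the external inputs.

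These conclusions were obtained for spatially uniform inputs. Here we show that without this assumption the exponent is neither bounded by the number of populations nor fixed by the connectivity. A static stimulus makes the gains of the neurons depend on position, and this couples different Fourier modes. Many short feedforward links, lying in different modes, can then be joined into one long chain.

Section II defines the model, and Section III gives the linear theory for non-uniform input. Section IV constructs the two-population network. Section V states two theorems that determine the largest correlations of the linear theory, up to a constant in the exponent. In Section VI we let $K=N^\gamma$ and establish the scaling for the binary network itself. Section VII discusses the results. The proofs are in the appendices.

## II. The network model

### A. Architecture

We use the model of [5]. Neuron $i$ of population $\alpha$ sits at $\theta_i=2\pi i/N$. The entries $\Lambda^{\alpha\beta}_{ij}\in\{0,1\}$ of the adjacency matrix are independent and fixed in time, with means
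$$P^{\alpha\beta}_{ij}=\frac KN f_{\alpha\beta}(\theta_i-\theta_j).$$
Each profile $f_{\alpha\beta}$ is even and non-negative, with mean 1. We write $\langle\psi\rangle$ for the mean of $\psi$ on the ring, and $\psi^{(n)}=\langle\psi e^{-in\theta}\rangle$.

### B. Single neuron dynamics

Each neuron has a state $S_i^\alpha\in\{0,1\}$ and an input
$$h_i^\alpha=\sum_{\beta,j}\frac{J_{\alpha\beta}}{\sqrt K}\Lambda_{ij}^{\alpha\beta}S_j^\beta+\sqrt K I_\alpha+b_\alpha(\theta_i).\tag{1}$$
The stimulus $b_\alpha$ is deterministic and constant in time. At the times of its own Poisson process of rate 1, the neuron takes the state $\Theta(h_i^\alpha-T_\alpha)$, where $\Theta$ is the indicator of $[0,\infty)$.

Let $c_{ij}^{\alpha\beta}$ be the covariance of $S_i^\alpha(t)$ and $S_j^\beta(t)$ with respect to a time average. The Fourier modes of the correlations are
$$C^{(n)}_{\alpha\beta}=\frac1{N^2}\sum_{(i,\alpha)\ne(j,\beta)}c_{ij}^{\alpha\beta}e^{-in(\theta_i-\theta_j)},\tag{2}$$
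where the sum is over $i$ and $j$.

## III. Linear theory of the correlations for non-uniform input

Let $g_\alpha(\theta)$ be the gain and $A_\alpha(\theta)$ the equal-time autocorrelation of the neurons at position $\theta$. The interaction operator acts on $D$-tuples of square-integrable functions on the ring:
$$(\mathcal J\psi)_\alpha(\theta)=\sqrt K\,g_\alpha(\theta)\sum_\beta J_{\alpha\beta}\int\frac{d\theta'}{2\pi}f_{\alpha\beta}(\theta-\theta')\psi_\beta(\theta').\tag{3}$$
If $g$ and $A$ keep their dependence on position, the derivation in Appendix A of [5] gives
$$2\boldsymbol C=\mathcal J\boldsymbol C+\boldsymbol C\mathcal J^\dagger+\frac1N(\mathcal JA+A\mathcal J^\dagger).\tag{4}$$
Here $A$ acts by multiplication, and $C^{(n)}_{\alpha\beta}$ is the matrix element of $\boldsymbol C$ between the modes $e^{in\theta}$ of populations $\alpha$ and $\beta$. For constant $g$ and $A$ this is the correlation equation of [5].

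We take Eq. (4) as the definition of the *linear theory*. In it we assume $A_0\le A_\alpha(\theta)\le1/4$ for a fixed $A_0>0$, so that the neurons are not frozen. The state has *stability margin* $\delta>0$ if all eigenvalues of $\mathcal J$ have real part at most $1-\delta$. The solution is then
$$N\boldsymbol C+A=2\int_0^\infty e^{-2t}\,e^{t\mathcal J}Ae^{t\mathcal J^\dagger}\,dt.\tag{5}$$

## IV. A two-population network with a stimulus-induced chain

### A. Connectivity and stimulus

Take populations $E$ and $I$ and an odd integer $M$. The stimulus is a pair of gratings,
$$b_\alpha(\theta)=\varepsilon\cos p_\alpha\theta,\qquad p_E=3M,\qquad p_I=3M+1.$$
For $1\le j\le M$ put
$$n_j=\frac{M+j}2\quad(j\text{ odd}),\qquad n_j=n_{j-1}-3M\quad(j\text{ even}),$$
and set $n_{M+1}=n_M=M$. The profiles are $f_{EE}=f_{II}=1$ and
$$f_{EI}=1+2\sum_{\text{odd }j\le M}w_j\cos n_j\theta,\qquad f_{IE}=1+2\sum_{\text{even }j\le M}w_j\cos n_j\theta.\tag{6}$$
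Here $w_j=\pm w$ with $0<w\le1/(20\sqrt M)$. Each sum runs over consecutive frequencies. We use the Rudin–Shapiro signs, for which $|\sum_{n=1}^L\pm e^{in\theta}|\le5\sqrt L$ for all $L$ and $\theta$ [6]. Then $1/2\le f_{\alpha\beta}\le3/2$. We call this the *ladder network*.

The two profiles in Eq. (6) have no harmonic in common. Under uniform drive each mode $n\neq0$ therefore contains at most one feedforward link, and its correlations are $O(K/N)$ [5].

### B. The stationary state

Let $\bar m_\alpha\in(0,1)$ solve the balance equations $\sum_\beta J_{\alpha\beta}\bar m_\beta+I_\alpha=0$, and put $\sigma_\alpha^2=\sum_\beta J_{\alpha\beta}^2\bar m_\beta$. A grating modulates the rates only at multiples of $p_\alpha$, and no profile transmits these frequencies. For $1\ll K\ll N$ the mean-field rates and gains [3] are therefore
$$m_\alpha(\theta)=\Phi\Big(\frac{y_\alpha+b_\alpha(\theta)}{\sigma_\alpha}\Big),\qquad g_\alpha(\theta)=\frac1{\sigma_\alpha}\Phi'\Big(\frac{y_\alpha+b_\alpha(\theta)}{\sigma_\alpha}\Big).\tag{7}$$
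Here $\Phi$ is the standard normal distribution function, and $y_\alpha$ is fixed by $\langle m_\alpha\rangle=\bar m_\alpha$. The numbers $y_\alpha$, $\langle g_\alpha\rangle$ and $g_\alpha^{(p_\alpha)}$ do not depend on $M$. We assume:

**(H)** $J_{EI}J_{IE}\ne0$, both $\bar m_\alpha$ differ from $1/2$, and the eigenvalues of the $2\times2$ matrix $\langle g_\alpha\rangle J_{\alpha\beta}$ have negative real parts.

These are open conditions. For small $\varepsilon$ they hold for the parameters simulated in [5]: $J_{EE}=0.3$, $J_{EI}=-2.5$, $J_{IE}=3$, $J_{II}=-5$ and $I_E=I_I=0.3$.

### C. The chain

The grating in $E$ shifts frequencies by $\pm3M$, and the grating in $I$ shifts them by $\pm(3M+1)$. One passage around the $E$–$I$ loop can thus raise the frequency of a fluctuation by one. For $M=3$,
$$(I,2)\Rightarrow(E,2)\to(E,-7)\Rightarrow(I,-7)\to(I,3)\Rightarrow(E,3).$$
Double arrows are synaptic links, each with gain of order $\sqrt K$. Single arrows are shifts by a grating. The fluctuation circulates through the same two populations, but never returns to a mode it has visited.

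In general, let $\alpha_j=E$ for odd $j$ and $\alpha_j=I$ for even $j$. For $0\le j\le M$, *stage* $j$ is mode $n_{j+1}$ of population $\alpha_j$. The link from stage $j-1$ to stage $j$ has strength $\sqrt K\kappa_j$, where
$$\kappa_j=J_{\alpha_j\alpha_{j-1}}\,w_j\,g_{\alpha_j}^{(n_{j+1}-n_j)}.\tag{8}$$

## V. Scaling theorems in the linear theory

In Appendices A and B we prove the following.

*Correlation Theorem 1:* Assume (H) and $\varepsilon\ne0$. The ladder network has stability margin 1 for all $K$, and the solution of Eq. (4) satisfies
$$NC^{(M)}_{EE}\ge(cKw^2)^M-\tfrac14,$$
where $c>0$ does not depend on $M$, $w$ or $K$.

The next theorem covers any ring network and any static stimulus. Put $\bar f_n=\max_{\alpha\beta}|f^{(n)}_{\alpha\beta}|$ and
$$H(K)=\sum_{n\ge0}\log(1+K\bar f_n^{\,2}).$$

*Correlation Theorem 2:* Consider $D$ populations with bounded profiles, arbitrary bounded gains $g_\alpha(\theta)$ and stability margin $\delta$. For $K\ge1$ the solution of Eq. (4) satisfies
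$$N\|\boldsymbol C\|\le e^{BH(K)},$$
where $\|\cdot\|$ is the operator norm, and $B$ depends only on $D$, $\delta$ and bounds on $|J_{\alpha\beta}|$ and $g_\alpha$.

*Corollary:* Fix $J$, $I$ and $\varepsilon\neq0$ satisfying (H), a margin $\delta\le1$, and a bound on the gains that admits Eq. (7). Maximize $\log(1+N\|\boldsymbol C\|)$ over all gains within this bound and all profiles $0\le f_{\alpha\beta}\le2$ that give margin $\delta$. As $K\to\infty$, the supremum has the following order.

| Further condition on the profiles | Supremum |
|---|---|
| none | $\Theta(K)$ |
| $\bar f_n\le n^{-s}$, with $s>1/2$ | $\Theta(K^{1/(2s)})$ |
| $\bar f_n\le e^{-n^b}$, with $b>0$ | $\Theta((\log K)^{1+1/b})$ |

Each order is attained by ladder networks whose length $M$ grows with $K$.

For bounded profiles, the linear theory therefore first predicts correlations of order one when $K$ is of order $\log N$. By Theorem 2, no fixed number of additional populations changes any order in the table.

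Two populations are the minimum. For $D=1$, with gains bounded above and away from zero, $g^{-1/2}\mathcal Jg^{1/2}$ is self-adjoint. At a fixed margin Eq. (5) then gives $\boldsymbol C=O(1/N)$ for every stimulus.

## VI. The binary network when the number of inputs scales with its size

Equation (4) rests on a linearization, and on replacing the random connectivity by its mean. Neither step is evidently safe in a network that amplifies small errors by $K^{M/2}$. The next theorem uses neither.

Define $u^*$ by $\sum_\beta J_{\alpha\beta}u^*_\beta=y_\alpha+T_\alpha$. At time 0, let the states be independent of one another and of $\Lambda$, with means $m_\alpha(\theta_i)+u_\alpha^*/\sqrt K$. Let $\bar h_i^\alpha(t)$ be the input (1) with $\Lambda_{ij}^{\alpha\beta}$ replaced by $P_{ij}^{\alpha\beta}$. The time average in Eq. (2) is now taken over a fixed window $[t_-,t_+]$, with $0\le t_-<t_+$.

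*Correlation Theorem 3:* Fix a ladder network with $M\ge3$ that satisfies (H). Let $K=N^\gamma$ with $0<\gamma<1/M$, and let $N\to\infty$ through multiples of $p_Ep_I$. For every $\eta>0$, the following hold with probability tending to 1 over the connectivity, the initial state and the update times.

1. For all neurons and all $t\le t_+$, $|\bar h_i^\alpha(t)-T_\alpha-y_\alpha-b_\alpha(\theta_i)|\le N^{-c}$, where $c>0$ is a constant.
2. If $\varepsilon\ne0$, then
$$N^{-\eta}\,\frac{K^M}N\le C^{(M)}_{EE}\le N^{\eta}\,\frac{K^M}N .$$
3. If $\varepsilon=0$, then $|C^{(n)}_{\alpha\beta}|\le N^\eta K/N$ for each fixed $n\ne0$.

Moreover, $\mathbb E\,(h_i^\alpha(t)-\bar h_i^\alpha(t))^2=O(1)$ for $t\le t_+$.

The mean inputs and their fluctuations are thus both $O(1)$, so the network is balanced. The range of $\gamma$ cannot be extended beyond $1/M$, because correlations are bounded.

Given $\gamma_0>0$, choose an odd $M\geq3$ with $M>1/\gamma_0$, and take $\gamma$ slightly below $1/M$. The resulting network has $K\le N^{\gamma_0}$ and $C^{(M)}_{EE}\ge N^{-\gamma_0}$. Without the gratings, the same mode is at most $N^{\gamma_0-1}$.

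The proof is in Appendices C and D.

## VII. Discussion

### A. Main results

A stimulus that carries no fluctuations, and is weaker than the background drive by a factor of order $\sqrt K$, can change the correlations of a two-population network from $K/N$ to $K^M/N$. No eigenvalue approaches instability as this happens. In the linear theory, with a fixed number of populations, the largest possible effect is set by the smoothness of the connection profiles.

### B. Generality and limitations

The construction requires no tuning of the synaptic strengths, thresholds or stimulus amplitude. It does require the stated sets of harmonics and the two grating frequencies. We have not analyzed profiles in which the other harmonics are small but non-zero. For weak gratings the constant in Theorem 1 is of order $\varepsilon^2$, so its bound is large only when $K$ exceeds a multiple of $M/\varepsilon^2$.

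Theorem 3 determines the exponent but not the prefactor. It keeps $M$ and the time window fixed as $N\to\infty$. The statements about exponential growth in $K$ concern the linear theory only.

### C. Relation to previous works

Strong correlations can arise near a bifurcation [7], be inherited from fluctuating feedforward input [8], or result from a misalignment between the input and high-rank connectivity [9]. Amplification along hidden feedforward chains is also well known [10,11], and its effect on the scaling with $K$ and $N$ was identified in [5]. Our example agrees with the rule of [5] that each link contributes a factor $K$. What is new is that the stimulus assembles the chain, so that its length is unbounded at $D=2$. The dependence of correlations on gain is reviewed in [2], and Kühn and Helias [12] studied binary networks with a drive that is periodic in time.

The resolvent estimate behind Theorem 2 is of Carleman type, and closely related estimates are known [13]. Our contribution there is that two populations with rotation-invariant connection probabilities attain it.

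Mean-field limits of binary and of balanced networks were derived in [14,15]. Greven, Ranft and Schwalger [16] described finite-size fluctuations through an annealed approximation. Theorem 3 needs an error bound of $N^{-1/2+o(1)}$ for quenched connectivity, which we prove in Appendix C. That proof combines known tools: conditioning on the revealed inputs, as in [17], Maurey's sampling argument [18], chaining with a self-normalized martingale inequality [19], and a description-length bound of the kind used in adaptive data analysis [20].

### D. Directions for future work

It remains open whether the binary network itself reaches correlations of order one at $K=O(\log N)$ with bounded profiles. It is also open whether Theorem 3 extends to windows that grow with $N$.

## Appendix A: Proof of Theorem 1

The harmonics entering population $\alpha$ are $0$ and $\pm n_l$, where $1\le l\le M$ and $\alpha_l=\alpha$. For $E$, the $n_l$ are $(M+1)/2,\dots,M$. For $I$, they are congruent modulo $p_I$ to $(M+3)/2,\dots,M$. This gives:

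**(A)** The harmonics entering $\alpha$ are distinct modulo $p_\alpha$. For $1\le j\le M$, the only one entering $\alpha_j$ that is congruent to $n_{j+1}$ is $n_j$. None of those entering $I$ is congruent to $n_1$.

Write $x_j(\psi)=\psi_{\alpha_j}^{(n_{j+1})}$. The gain $g_\alpha$ contains only multiples of $p_\alpha$, so Eq. (3) and (A) give
$$x_0(\mathcal J\psi)=0,\qquad x_j(\mathcal J\psi)=\sqrt K\kappa_j\,x_{j-1}(\psi).\tag{A1}$$
The same relations hold with all frequencies reversed.

If $\psi$ is an eigenvector with non-zero eigenvalue, all these coordinates vanish by induction on $j$. Then $\mathcal J\psi$ depends only on the two spatial means of $\psi$. The eigenvalue is therefore an eigenvalue of $\sqrt K\langle g_\alpha\rangle J_{\alpha\beta}$. By (H), the margin is 1.

Since $\bar m_\alpha\ne1/2$, we have $y_\alpha\ne0$. In the integral defining $g_\alpha^{(p_\alpha)}$, pair the points at which $\cos p_\alpha\theta$ equals $r>0$ and $-r$. The difference
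$$\Phi'\Big(\frac{y_\alpha+\varepsilon r}{\sigma_\alpha}\Big)-\Phi'\Big(\frac{y_\alpha-\varepsilon r}{\sigma_\alpha}\Big)$$
has the sign of $-\varepsilon y_\alpha$ for every $r$. Hence $g_\alpha^{(p_\alpha)}\ne0$, and $|\kappa_j|\ge\kappa w$ for some $\kappa>0$ independent of $M$, $w$ and $K$.

Let $e$ be the mode $e^{in_1\theta}$ of population $I$. By Eq. (A1),
$$x_M(e^{t\mathcal J}e)=\frac{(\sqrt Kt)^M}{M!}\prod_j\kappa_j.$$
Equation (5) and the Cauchy–Schwarz inequality now give
$$NC_{EE}^{(M)}+\tfrac14\ge2A_0\int_0^\infty e^{-2t}|x_M(e^{t\mathcal J}e)|^2dt=A_0\,4^{-M}\binom{2M}{M}K^M\prod_j\kappa_j^2 .$$
This proves the theorem with $c=A_0\kappa^2/2$. ∎

## Appendix B: Proofs of Theorem 2 and the Corollary

Let $s_j(\cdot)$ denote singular values, and put $\Pi(Y)=\prod_j(1+s_j(Y))$. We use three classical facts [21].

- If $Y$ is trace class and $\det(1+Y)\ne0$, then $\|(1+Y)^{-1}\|\le\Pi(Y)/|\det(1+Y)|$.
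- $\Pi(Y+Y')\le\Pi(Y)\Pi(Y')$.
- Let $X$ be compact with eigenvalues $\lambda_j$, and let $F$ be increasing with $F(0)=0$ and $F(e^t)$ convex. Then $\sum F(|\lambda_j|)$ and $\sum F(s_j(X^r)^{1/r})$ are both at most $\sum F(s_j(X))$ (Weyl, Horn).

The convolution in Eq. (3) is block diagonal in $n$, and the gains are bounded. Hence $\sum_j\log(1+s_j(\mathcal J)^2)=O(H)$, where $H=H(K)\ge\log2$.

Fix $z$ with $\operatorname{Re}z=1$, and put $X=\mathcal J/z$. For $|\zeta|=1$, the polynomial
$$Q_\zeta(x)=(1-x)(1-\zeta x)(1+x+\zeta x)$$
has no linear term. Thus $Q_\zeta(X)=1+Y$, where $Y$ is a combination of $X^2$ and $X^3$ with bounded coefficients. The last two facts give $\log\Pi(Y)=O(H)$.

We choose $\zeta$ so that the determinant is not too small. Let $\mu$ be an eigenvalue of $\mathcal J$ and $\lambda=\mu/z$. By Jensen's formula, the mean of $\log|Q_\zeta(\lambda)|$ over $\zeta$ is at least
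$$\log|1-\lambda|+\log\max(|1+\lambda|,|\lambda|).$$
If $|\mu|\le1/2$, this is at least $\log|1-\lambda^2|\ge-2|\mu|^2$. Otherwise it is at least $-\log(1+|\mu|/\delta)-\log2$, because $|z-\mu|\ge\delta$. In both cases it is at least $-O(\log(1+|\mu|^2))$. Summing over the eigenvalues and using Weyl's inequality, we find a $\zeta$ with $\log|\det(1+Y)|\ge-O(H)$.

For this $\zeta$,
$$(1-X)^{-1}=(1-\zeta X)(1+X+\zeta X)(1+Y)^{-1}$$
has norm at most $e^{O(H)}$. Therefore $\|(z-\mathcal J)^{-1}\|\le e^{O(H)}/|z|$ on the line $\operatorname{Re}z=1$. Plancherel's theorem applied to Eq. (5) proves Theorem 2. ∎

We turn to the Corollary. For bounded profiles, Parseval's identity gives $H\le K\sum\bar f_n^{\,2}=O(K)$. In the other two classes, split the sum defining $H$ where the bound on $\bar f_n$ equals $K^{-1/2}$. This gives $H=O(K^{1/(2s)})$ and $H=O((\log K)^{1+1/b})$, respectively.

For the lower bounds, note that the harmonics of the ladder are smaller than $3M$. We apply Theorem 1 with the following choices of $w$ and of odd $M$.

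- In the first class, $w=1/(20\sqrt M)$ and $M$ is a small multiple of $K$.
- In the second, $w=(3M)^{-s}/20$ and $M$ is a small multiple of $K^{1/(2s)}$.
- In the third, $w=K^{-1/4}$ and $M$ is a small multiple of $(\log K)^{1/b}$.

In the first two cases $cKw^2\ge e$, and in the third $cKw^2=c\sqrt K$. ∎

## Appendix C: Averaging over the quenched connectivity

We work in the setting of Theorem 3, so $K\le N^{1/3}$. Constants may depend on the network, $\gamma$ and the window. The notation $a\lesssim b$ means $a=O(b)$.

Put $\mu_\beta=\bar m_\beta+u_\beta^*/\sqrt K$ and
$$u_{\alpha\beta}(\theta,t)=\sqrt K\Big(\frac1N\sum_jf_{\alpha\beta}(\theta-\theta_j)S_j^\beta(t)-\mu_\beta\Big).$$
This is a trigonometric polynomial in $\theta$ of degree less than $3M$. We write $u_\alpha=(u_{\alpha E},u_{\alpha I})$.

For $u=(u_E,u_I)$, consider a neuron of population $\alpha$ at $\theta$ whose numbers of active inputs are independent Poisson variables with means $K\mu_\beta+\sqrt Ku_\beta$. Let $\Psi_\alpha(\theta;u)$ be the probability that it reaches threshold.

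A *path* is a right-continuous history of the network state on $[0,t]$, in which neurons change only at their update times. Fix $c_0>0$. A path is *regular* if it has the following two properties.

**(R1)** For all $\theta$ and all $s,s'\le t$, we have $|u_{\alpha\beta}(\theta,s)|\le1$ and
$$|u_{\alpha\beta}(\theta,s)-u_{\alpha\beta}(\theta,s')|\le|s-s'|^{1/2}+N^{-1/2}.$$

**(R2)** In each population at least $c_0N$ neurons are always active. If $0\le s<s'\le t$ and $s'-s\ge1/K$, then at least $c_0N(s'-s)$ of its neurons are inactive on $[0,s]$ and active on $[s',t]$, and at most $2N(s'-s)$ change state in $(s,s']$.

Let $\mathcal K$ be the event that no neuron has more than $3\log N/\log\log N$ updates before $t_+$. Its probability tends to 1.

*Lemma:* Uniformly over $t\le t_+$ and deterministic coefficients $|\phi_i|\le1$,
$$\mathbb E\Big[\Big|\sum_i\phi_i\big\{\Theta(h_i^\alpha(t)-T_\alpha)-\Psi_\alpha(\theta_i;u_\alpha(\theta_i,t))\big\}\Big|^2;\ \mathcal K,\ S\text{ regular on }[0,t]\Big]\le N^{1+o(1)}.$$

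To prove it, we may take $\phi$ real. We let $i$ run over both populations, with $\phi_i=0$ outside $\alpha$. We condition on the initial state and on update times in $\mathcal K$.

Neuron $i$ *reads* its inputs at each of its updates before $t$, and once more at $t$. Call these times $t_1<\dots<t_k=t$, and note that $e^{O(k)}=N^{o(1)}$. The reading $X_{iq}$ is the pair of numbers of active $E$ and $I$ inputs just before $t_q$. For a deterministic path $\omega$, let $P_{i,\omega}$ be the law of the $k$ readings when the row $\Lambda_i$ of incoming connections is random. Put
$$\Delta_1=1,\qquad\Delta_q=\min(1,t_q-t_{q-1})\quad(q\ge2),\qquad\ell_i=\max\big(N^{-1},\min_q\Delta_q\big).$$

### 1. Approximating paths

Fix a neuron $i$ and a presynaptic population. Give each presynaptic neuron a *type* $\mathbf c\in\{0,\pm1\}^k$, consisting of its state at the first reading followed by its increments between readings. There are at most $2^k$ types. Let $\lambda_{\mathbf c}$ be the sum of $P_{ij}$ over the neurons $j$ of type $\mathbf c$.

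Let $N^{-1/2}\le\xi\le1$. Sample $\lceil\xi^{-2}\log^2N\rceil$ neurons from each population, uniformly with replacement. By Bernstein's inequality, the sample average estimates $\lambda_{\mathbf c}/K$ within $\xi\sqrt{\lambda_{\mathbf c}/K}+\xi^2$, except with probability $2e^{-c\log^2N}$. There are $N^{1+o(1)}$ quantities to estimate, so every path has a sample that works for all of them.

Encode a regular path by such a sample, with the histories of the sampled neurons. Add the Fourier coefficients of $u$, rounded to multiples of $\xi$, on a time grid of mesh $\xi^2$. There are at most $\exp(\xi^{-2}\log^4N)$ codes. Two regular paths with the same code satisfy
$$\big|\sqrt{\lambda_{\mathbf c}}-\sqrt{\lambda'_{\mathbf c}}\big|\lesssim\xi\sqrt K,\qquad\sup|u-u'|\lesssim\xi.\tag{C1}$$

### 2. Paths with the same code give similar readings

Let $d(P,P')^2=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$ be the squared Hellinger distance. We claim that for regular paths with the same code,
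$$d(P_{i,\omega},P_{i,\omega'})^2\le N^{o(1)}\xi^2/\ell_i.\tag{C2}$$

The squared distance is subadditive over independent components, and does not increase under maps. We may therefore treat one presynaptic population. Its readings are equivalent to $Y=\sum_{\mathbf c}n_{\mathbf c}\mathbf c$, where $n_{\mathbf c}$ counts the inputs of type $\mathbf c$. These counts are independent.

Consider a sum of independent Bernoulli variables with means $p_j$ and total mean $\lambda$. Its relative entropy with respect to the Poisson law of mean $\lambda$ is at most $\lambda^{-1}\sum p_j^3/(1-p_j)$ [22]. Here this is $O(K^2/N^2)$, and relative entropy bounds $d^2$. We may thus take the $n_{\mathbf c}$ to be Poisson.

Two Poisson laws have $d^2\le(\sqrt\lambda-\sqrt{\lambda'})^2$. By Eq. (C1), this proves the claim when $K\ell_i\le\log^3N$.

Suppose that $K\ell_i>\log^3N$, and put $\rho_q=c_0K\Delta_q/2$. By (R2), in both paths the type equal to the $q$th unit vector has $\lambda_{\mathbf c}\ge\rho_q$. Also, every non-zero type has $\lambda_{\mathbf c}\lesssim\rho(\mathbf c):=\min\{\rho_q:\mathbf c_q\ne0\}$. With $\dot\lambda=\lambda'-\lambda$, Eq. (C1) gives
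$$|\dot\lambda_{\mathbf c}|\lesssim\xi\sqrt{K\rho(\mathbf c)},\qquad\Big|\sum_{\mathbf c}\dot\lambda_{\mathbf c}\mathbf c_q\Big|\lesssim\xi\sqrt K.\tag{C3}$$
The second bound holds because the mean readings are $K\mu_\beta+\sqrt Ku_{\alpha\beta}$.

Let $P_s$ be the law of $Y$ for the intensities $\lambda+s\dot\lambda$, with $0\le s\le1$. For bounded $\psi$,
$$\frac d{ds}\mathbb E\psi(Y)=\sum_{\mathbf c}\dot\lambda_{\mathbf c}\,\mathbb E[\psi(Y+\mathbf c)-\psi(Y)].$$
Write $Y=\nu+Y'$, where the $\nu_q$ are Poisson with means $\rho_q$, independent of one another and of $Y'$. Shifting $\nu_q$ by $\pm1$ multiplies its law by $1+\zeta_q^{\pm1}$, where
$$\zeta_q^{1}=\frac{\nu_q}{\rho_q}-1,\qquad\zeta_q^{-1}=\frac{\rho_q}{\nu_q+1}-1,\qquad\zeta_q^0=0.$$
Here the superscripts are labels. The only exception is a mass $e^{-\rho_q}$ that the downward shift moves to $-1$. Hence $\partial_sP_s=P_s\,\mathbb E[G\mid Y]+e_s$, where $\|e_s\|_{\ell^1}\le1/N$ and
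$$G=\sum_{\mathbf c}\dot\lambda_{\mathbf c}\Big(\prod_q(1+\zeta_q^{\mathbf c_q})-1\Big).$$

Poisson moment bounds give $\|\zeta_q^{\pm1}\|_2\lesssim\rho_q^{-1/2}$. They also give $\|\zeta_q^1+\zeta_q^{-1}\|_2\lesssim\rho_q^{-1}$, since
$$\zeta_q^1+\zeta_q^{-1}=\frac{(\nu_q+1-\rho_q)^2}{\rho_q(\nu_q+1)}-\frac1{\rho_q}.$$
Expanding the products, and using independence and Eq. (C3), we obtain
$$\|G\|_2\le\sum_q\frac{|\sum_{\mathbf c}\dot\lambda_{\mathbf c}\mathbf c_q|}{\sqrt{\rho_q}}+e^{O(k)}\sum_{\mathbf c\ne0}\frac{|\dot\lambda_{\mathbf c}|}{\rho(\mathbf c)}\le\frac{e^{O(k)}\xi}{\sqrt{\ell_i}}.$$
Finally, put $\bar e=\int_0^1|e_s|ds$ and integrate $\partial_s\sqrt{P_s+\bar e}$ over $s$. This gives $d(P_0,P_1)\le\|G\|_2+3N^{-1/2}$, which proves Eq. (C2).

### 3. A martingale representation

Let $W^\omega_{iq}$ be the probability under $P_{i,\omega}$ that the last reading reaches threshold, as a function of the first $q$ readings. Set it to zero where it is undefined. Then
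$$\mathbb E_{P_{i,\omega}}(W_{iq}^\omega-W_{iq}^{\omega'})^2\le16\,d(P_{i,\omega},P_{i,\omega'})^2.\tag{C4}$$
To see this, fix the first $q$ readings. Let $v,v'\in\mathbb R^2$ contain the square roots of their joint probabilities with the two final outcomes, under the two laws. Since $W=v_1^2/|v|^2$, we have $|v|\,|W-W'|\le4|v-v'|$. Squaring and summing gives Eq. (C4).

Now reveal all readings of the actual network in order of time, breaking the tie at $t$ in a fixed way. Given values of the earlier readings determine the path so far. The event that these values occur is thus an intersection of events that each concern one row of $\Lambda$. The rows therefore stay conditionally independent. It follows that the conditional law of $X_{iq}$ is $P_{i,S}(\,\cdot\mid X_{i1},\dots,X_{i,q-1})$, which involves only the past of $S$.

Let $\mathbb E_{iq}$ denote the average of $X_{iq}$ over this law. For each deterministic $\omega$,
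$$U(\omega)=\sum_{i}\sum_{q=1}^k\phi_i\,(W_{iq}^\omega-\mathbb E_{iq}W_{iq}^\omega)$$
is a sum of martingale differences. When we substitute $\omega=S$, we have $\mathbb E_{iq}W^S_{iq}=W^S_{i,q-1}$, and the sum telescopes:
$$U(S)=\sum_i\phi_i\{\Theta(h_i^\alpha(t)-T_\alpha)-W_{i0}^S\}.$$
By the Poisson approximation above and Pinsker's inequality, $W_{i0}^S=\Psi_\alpha+O(K/N)$. It therefore remains to bound $U(S)$.

### 4. Chaining

Take $\xi_r=2^{-r}$ for $0\le r\le r_*$, where $N^{-1/2}\le\xi_{r_*}<2N^{-1/2}$. Choose one regular representative for each code at scale $\xi_r$, and let $\pi_r\omega$ be the representative of $\omega$. Put
$$V(\omega,\omega')=\sum_{i,q}\big\{(W_{iq}^\omega-W_{iq}^{\omega'})^2+\mathbb E_{iq}(W_{iq}^\omega-W_{iq}^{\omega'})^2\big\}.$$

If the outputs of neuron $i$ are prescribed, the resulting path is independent of $\Lambda_i$. The actual path is one of at most $2^k$ such paths. Hence, for every non-negative function $\Xi$,
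$$\mathbb E\,\Xi(S,\Lambda_i)\le2^k\max_\omega\mathbb E\,\Xi(\omega,\Lambda_i).\tag{C5}$$
Apply this to each neuron's contribution to $V$. Equations (C2) and (C4) give
$$\mathbb E[V(S,\pi_rS);\ S\text{ regular}]\le N^{o(1)}\xi_r^2\sum_i\ell_i^{-1}.\tag{C6}$$

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. As in [19], it implies that for deterministic paths and all real $a$,
$$\mathbb E\exp\big\{a(U(\omega)-U(\omega'))-\tfrac32a^2V(\omega,\omega')\big\}\le1.$$
Take a union bound over pairs of representatives at adjacent scales, and over $a=\pm2^j$ with $|j|\le2\log_2N$. Outside an event of probability $N^{-3}$, a regular $S$ then satisfies, for all $r\ge1$,
$$|U(\pi_rS)-U(\pi_{r-1}S)|^2\le N^{o(1)}\xi_r^{-2}\{1+V(\pi_rS,\pi_{r-1}S)\}.$$
Comparison with zero weights gives $|U(\pi_0S)|^2\le N^{1+o(1)}$ in the same way. The Cauchy–Schwarz inequality gives
$$|U(S)-U(\pi_{r_*}S)|^2\le N^{1+o(1)}V(S,\pi_{r_*}S).$$

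The function $\sqrt V$ obeys the triangle inequality. Summing the $O(\log N)$ increments and using Eq. (C6), we get
$$\mathbb E[U(S)^2;\ S\text{ regular}]\le N^{o(1)}\sum_i\ell_i^{-1}.$$
The exceptional event is negligible, because $|U(S)|\le N$.

Finally, we average over the update times. Since $\Pr(\ell_i\le x)\lesssim x$ and $\ell_i\ge1/N$, we have $\mathbb E\ell_i^{-1}\lesssim\log N$. This proves the Lemma. ∎

## Appendix D: Proof of Theorem 3

Here "w.h.p." means with probability tending to 1, and Fourier modes are averages over the $N$ positions. The expected amplitude of stage $j$ is
$$a_j=K^{j/2}/\sqrt N.$$
Choose $c_1>0$ such that $a_M\le N^{-c_1}$ and $K^{-1/2}\le N^{-c_1}$. It suffices to prove the bounds with $N^{O(\eta)}$ in place of $N^\eta$, for all $\eta<c_1/(24(M+2))$.

### 1. Equations for the modes

For $|u_\beta|\le1$, the Berry–Esseen theorem gives
$$\Psi_\alpha(\theta;u)=\Phi\Big(\frac{y_\alpha+b_\alpha(\theta)+\sum_\beta J_{\alpha\beta}u_\beta}{\sigma_\alpha}\Big)+O(K^{-1/2}).$$
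The $r$th derivative of a Poisson law with respect to its mean $\lambda$ has $\ell^1$ norm at most $\sqrt{r!}\,\lambda^{-r/2}$. Thus each $u$-derivative of $\Psi_\alpha$ is bounded uniformly in $K$ and $\theta$. These two facts imply that $\partial_{u_\beta}\Psi_\alpha(\theta;0)\to J_{\alpha\beta}g_\alpha(\theta)$ uniformly. At fixed $u$, the function $\Psi_\alpha$ and its derivatives contain only multiples of $p_\alpha$. This is exact on the grid, since $p_\alpha$ divides $N$.

Given $\Lambda$, each mode $m=N^{-1}\sum_iS_i^\alpha e^{-in\theta_i}$ obeys
$$dm=(-m+\Psi_\alpha^{(n)}+R)\,dt+dZ.\tag{D1}$$
Here $\Psi_\alpha^{(n)}$ is the $n$th mode of $\Psi_\alpha(\theta;u_\alpha(\theta,t))$, and $NR$ is the sum in the Lemma. The martingale $Z$ has jumps of size $1/N$ at total rate at most $N$. Freedman's inequality on a time grid of mesh $1/N$ gives, w.h.p., for all $s,t\le t_+$,
$$|Z(t)-Z(s)|\le N^\eta\big(a_0|t-s|^{1/2}+N^{-1}\big).\tag{D2}$$

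Let $x_j(t)$ be the mode of stage $j$, and put $v_\beta=\sqrt K(N^{-1}\sum_iS_i^\beta-\mu_\beta)$. Then $u_{\alpha\alpha}=v_\alpha$, and for $\beta\ne\alpha$,
$$u_{\alpha\beta}=v_\beta+2\sqrt K\operatorname{Re}\sum_{1\le l\le M,\ \alpha_l=\alpha}w_l\,x_{l-1}e^{in_l\theta}.\tag{D3}$$
Initially, w.h.p., $|x_j|\le N^\eta a_0$ and $|v|\le N^\eta a_1$.

Let $\tau$ be the first time in $[0,t_+]$ at which (R1) or one of the bounds
$$|v|\le N^{-c_1/2},\qquad|x_j|\le N^{2\eta}a_j\quad(0\le j\le M)\tag{D4}$$
fails. Set $\tau=\infty$ if there is no such time.

For small $c_0$, w.h.p. (R2) holds for all $t<\tau$ with $t\le t_+$. Its first and last requirements follow from Chernoff bounds for the initial state and the update times. For the middle one, consider the initially inactive neurons whose only update before $t_+$ lies in $(s,s']$. Their number is of order $N(s'-s)$. Such a neuron has not used its row before this update. If the update comes before $\tau$, it therefore activates the neuron with conditional probability bounded away from zero. Azuma's inequality and a union bound over a grid of intervals give the requirement.

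The Lemma, Fubini's theorem and Markov's inequality now give, w.h.p.,
$$\int_0^{\min(\tau,t_+)}|R|^2dt\le N^{2\eta}a_0^2\tag{D5}$$
for each of the finitely many modes we use.

### 2. Nonlinear mixing of the stages

We claim that for $t<\tau$ and $0\le j\le M$,
$$\Psi_{\alpha_j}^{(n_{j+1})}=\sqrt K\tilde\kappa_j\,x_{j-1}+O(N^{-c_1/4}a_j),\tag{D6}$$
where the deterministic numbers $\tilde\kappa_j$ tend to $\kappa_j$, and the first term is absent for $j=0$.

By Eqs. (D3) and (D4), $|u|\lesssim N^{-c_1/2}$. Expand $\Psi_\alpha$ in $u$ to a fixed order, high enough that the remainder is $O(1/N)$. By (A), the constant and linear terms give exactly the first term of Eq. (D6).

For the higher terms, define
$$|n|_\alpha=\operatorname{dist}\big(n,\tfrac{p_\alpha}3\mathbb Z\big).$$
This function is even, subadditive and $p_\alpha$-periodic. From the definition of the frequencies,
$$|n_{j+1}|_{\alpha_j}=\frac{M-j}2-d_{\alpha_j},\qquad d_E=0,\quad d_I=\frac16 .$$
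Put $\alpha=\alpha_j$ and $\hat a=a_MK^{-d_\alpha}\le N^{-c_1}$. Then $a_j=\hat aK^{-|n_{j+1}|_\alpha}$. Likewise $a_l=\hat aK^{-|n_l|_\alpha}$ for every harmonic $n_l$ entering $\alpha$.

Consider a monomial of degree $r\ge2$ whose factors of non-zero frequency have indices $l_1,\dots,l_s$. It contributes only if $\sum_i\pm n_{l_i}\equiv n_{j+1}$ modulo $p_\alpha$. This forces $s\ge1$ and $\sum_i|n_{l_i}|_\alpha\ge|n_{j+1}|_\alpha$. Up to a constant, its size is therefore at most
$$(N^{2\eta}\hat a)^s\,K^{-|n_{j+1}|_\alpha}\,N^{-c_1(r-s)/2}\le N^{2\eta-c_1/2}a_j.$$
This proves Eq. (D6).

### 3. Upper bounds

Solve Eq. (D1) successively for $j=0,\dots,M$, using Eqs. (D2), (D5) and (D6). This gives $|x_j|\lesssim N^\eta a_j$ on the closed interval $[0,\min(\tau,t_+)]$. For $j<M$, the same equations show that the increments of $\sqrt Kx_j$ are $o(|t-s|^{1/2}+N^{-1/2})$.

For the uniform mode, let $B_{\alpha\beta}$ be the spatial mean of $\partial_{u_\beta}\Psi_\alpha(\theta;0)$, and put $L=\sqrt KB-1$. By (H), $\|e^{tL}\|\lesssim e^{-c\sqrt Kt}$.

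The vector $\Gamma=\Psi^{(0)}-\mu-Bv$ is a constant of size $O(K^{-1/2})$ plus a second-order Taylor remainder in $u$. Before $\tau$ we thus have $|\Gamma|\lesssim N^{-c_1}$, and the increments of $\Gamma$ are at most $O(N^{-c_1/2})$ times those of $u$. Put $Y(t)=\sqrt K(\int_0^tR\,ds+Z(t))$, and extend $\Gamma$ and $Y$ to negative times by their initial values. Equation (D1) gives
$$v(t)=e^{tL}\big(v(0)+\sqrt KL^{-1}\Gamma(0)\big)+Y(t)+\int_0^\infty e^{sL}\big[\sqrt K\,\Gamma(t-s)+LY(t-s)\big]ds.$$
The kernels $\sqrt Ke^{sL}$ and $Le^{sL}$ have bounded $L^1$ norms, so $|v|\lesssim N^{\eta-c_1}$.

The first term has size $O(N^\eta a_1+K^{-1/2})$, and its derivative is at most $O(\sqrt K)$ times this bound. Its Hölder-$\frac12$ constant is thus $O(K^{1/4}N^\eta a_1+K^{-1/4})=o(1)$. The other terms have increments $o(|t-s|^{1/2}+N^{-1/2})$, because $\Gamma$ and $Y$ do.

Hence neither (R1) nor Eq. (D4) can fail at $\tau$, and $\tau=\infty$ w.h.p. Statement 1 follows, since its left-hand side equals $|\sum_\beta J_{\alpha\beta}u_{\alpha\beta}|$.

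Let $\mathcal V$ be the variance of $x_M(t)$ over the time window. By Eq. (2), $C_{EE}^{(M)}=\mathcal V+O(1/N)$. The upper bound in statement 2 now follows from Eq. (D4).

### 4. The lower bound

Assume $\varepsilon\ne0$, so that all $\kappa_j\ne0$. We show that the noise entering stage 0 cannot be cancelled by the drift, and that it reaches stage $M$.

Put $\Delta=N^{-6\eta}$, and choose $\lceil\log N\rceil$ disjoint intervals of length $\Delta$ in the window. On each, let $\chi$ be a rescaled copy of a fixed smooth bump. The bump takes values in $[0,1]$, is supported in the interior of the interval, and equals 1 on its middle third.

By the Lemma and Markov's inequality, w.h.p. the integral of $|R|$ over these intervals is at most $\Delta N^\eta a_0$. For stage 0, each interval therefore satisfies
$$\int\chi\,dx_0=\int\chi\,dZ+O(\Delta N^{2\eta}a_0)=\int\chi\,dZ+o(\sqrt\Delta\,a_0).$$

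Let $\mathcal E$ be the event that (R2) holds on $[0,t_+]$. On $\mathcal E$, the quadratic variation of $\int\chi\,dZ$ is at least $c_0\Delta/(3N)$. It is always at most $N^{-2}$ times a Poisson variable of mean $N\Delta$ that is independent of the past.

By Doob's inequality, w.h.p. the conditional probability of $\mathcal E$, given $\Lambda$ and the past, stays above $1/2$. Suppose it exceeds $1/2$ at the start of an interval. The conditional second moment of $|\int\chi\,dZ|$ is then at least $c\Delta/N$. Its conditional fourth moment is $O(\Delta^2/N^2)$, by the Burkholder–Davis–Gundy inequality. The Paley–Zygmund inequality gives $|\int\chi\,dZ|\ge c\sqrt\Delta\,a_0$ with conditional probability bounded away from zero. Hence, w.h.p., at least one interval has
$$\Big|\int\chi\,dx_0\Big|\ge c\sqrt\Delta\,a_0.\tag{D7}$$

For $j\ge1$, Eqs. (D1), (D2), (D5) and (D6) give, in the sense of distributions,
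$$(1+\partial_t)x_j=\sqrt K\tilde\kappa_jx_{j-1}+\partial_tF_j,\qquad\sup|F_j|\lesssim N^{-c_1/4}a_j.$$
Use these relations to express $(1+\partial_t)^Mx_M$ through $x_0$, and test the result against $\chi'$. The function $(1-\partial_t)^M\chi'$ has integral zero, so the time mean of $x_M$ drops out. We obtain
$$K^{M/2}\Big|\int\chi\,dx_0\Big|\lesssim\Delta^{-M-1}\big(\mathcal V^{1/2}+N^{-c_1/4}a_M\big).$$
With Eq. (D7) and our choice of $\eta$, this gives $\mathcal V\ge c\Delta^{2M+3}a_M^2=N^{-O(\eta)}K^M/N$. This dominates the $O(1/N)$ term in $C^{(M)}_{EE}$, and completes statement 2.

### 5. The remaining statements

If $\varepsilon=0$, then $\Psi_\alpha$ has no explicit dependence on $\theta$. Repeat the stopping argument with the bounds on the stages in Eq. (D4) replaced by $|x_j|\le N^{2\eta}a_0$ for $j<M$.

For these $j$, the frequency $n_{j+1}$ is not a harmonic entering $\alpha_j$. Only monomials with at least two factors of non-zero frequency therefore contribute to $\Psi^{(n_{j+1})}_{\alpha_j}$. They are $O(N^{4\eta}K/N)=o(a_0)$, so again $\tau=\infty$ w.h.p. For any fixed $n\ne0$ we then have $\Psi_\alpha^{(n)}=O(N^{2\eta}a_1)$. Equation (D1) gives the same bound for the $n$th mode of the activity, and statement 3 follows.

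Finally, $\mathbb E(h_i^\alpha-\bar h_i^\alpha)^2=O(1)$ for every deterministic state. Equation (C5) holds for arbitrary update times, and $\mathbb E\,2^k\le2e^{t_+}$. The same bound therefore holds for the actual state. ∎
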